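# The Primary Queue as a Clock: A Sensing Threshold for Coordination in a Cognitive Wireless Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primary node with Bernoulli arrivals shares its band with $N$ saturated secondary nodes on a symmetric Rayleigh channel. The secondary nodes have no common clock, make no use of acknowledgments, and sense the primary with independent errors. We ask whether they can take turns by remembering what they have sensed, and so exceed the fair throughput per idle slot of ALOHA as $N\to\infty$. When there are no misdetections, they can if and only if the false alarm probability is less than
$$P^*=1-\mu+\sqrt{\lambda\mu(1-\mu)/(1-\lambda)},$$
where $\lambda<\mu<1$ are the primary's arrival and service rates. If the queue is replaced by a positively correlated Markov on/off source, any positive false alarm probability removes the gain. When both kinds of error occur and the primary is out of range of secondary interference, the boundary is the critical curve of a disordered pinning model; the curve itself is left undecided. It follows that every informative detector gives a gain at sufficiently high primary load. Finally, when misdetections do disturb the primary, the nodes can signal through its queue. They then approach the throughput of a centrally scheduled network, provided that the schedule keeps the primary stable.

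## I. Introduction

A cognitive node senses a licensed band to learn when it may transmit. Its neighbors sense the same band, so their records are noisy copies of one random sequence. Exact copies would let the nodes agree on an origin of time and replace random access by a schedule. This paper determines how much sensing noise such coordination can survive in a large network.

Our model is that of Fanous and Ephremides [1]. They computed the throughputs of a queued primary and $N$ imperfectly sensing secondary nodes, and observed that sensing errors can help the latter by creating more transmission opportunities. In [1], and in later work such as [2], a node's access probability is a constant and its past observations are discarded. Memory alone is of no use to many unsynchronized users: Massey and Mathys [3] showed that the symmetric capacity of the collision channel without feedback tends to $1/e$. A common signal does help, as shown in [4] and [5], where the signal is supplied as part of the model.

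Agreement from noisy copies of a source has been studied in [6]–[8] for sources with independent symbols. The closest result is that of Bogdanov and Mossel [8]. At every positive noise level, the probability that two parties extract the same $k$ uniform bits decays exponentially in $k$. Choosing one of $N$ nodes takes $\log_2N$ bits, which suggests that any sensing error should bring a large network back to ALOHA.

We show that this conclusion is correct for a Markov on/off primary and false for a queue. A very long busy period of a queue typically carries a large backlog, so it is unlikely to have been interrupted by idle slots that the detector missed. With a good enough detector, two nodes recognize the same arbitrarily rare busy period with probability bounded away from zero. Our main task is the converse: once this mechanism fails, no other use of the sensing record succeeds.

Phase transitions for a renewal process observed in noise are known in a different problem, that of detecting its presence [9]. We use results on pinning models from [10]–[12]. The idea of signaling by jamming queued users, used in Section VI, appears in [13].

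Section II gives the model and Section III the tools. Section IV treats false alarms alone. Section V treats both errors when the primary is undisturbed, and Section VI treats a primary that can be disturbed. Section VII evaluates the bounds and Section VIII concludes. The lemmas are proved in the appendices.

## II. System Model

### A. Channel Model

We use the symmetric Rayleigh network of [1]. The primary queue has length $Q_t$ at the start of slot $t$. If it is nonempty, it attempts to send one packet. A new packet then arrives with probability $\lambda$. With $i$ simultaneous secondary transmissions, the primary's attempt succeeds with probability $\mu(a/(1+a))^i$. Here $0<\lambda<\mu<1$ and $a\in(0,\infty]$, where $a=\infty$ means that the primary destination is out of range of the secondary sources.

Let $X=\{t:Q_t=0\}$ be the set of idle slots. In an idle slot, a secondary packet that meets $i$ others succeeds with probability $P^{(0)}(1-b)^i$. Here $b=\beta/(1+\beta)$, and $\beta>0$ is the SINR threshold.

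A node reads an idle slot as idle with probability $u=1-P_f$, and reads a busy slot as idle with probability $v=P_e$. We assume $0\le v<u\le1$. Errors are independent across slots and nodes. We write $Y$ for the set of slots that a node reads as idle.

### B. Multiple Access Protocol

As in [1], the secondary nodes are saturated and transmit only in slots that they read as idle. We allow each node its own *rule*, which is a randomized finite automaton driven by that node's readings. There is no bound on the number of states. Rules do not use acknowledgments. Their initial states are arbitrary, which expresses the absence of a common clock.

*Definition 1:* The efficiency of node $j$ is the infimum, over initial states of the system, of
$$\liminf_{T\to\infty}\frac{\mathbf E[\text{packets of node } j \text{ delivered in idle slots before } T]}{P^{(0)}\,\mathbf E[\text{idle slots before } T]}.$$
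The *fair efficiency* $\eta_N$ is the supremum of $N$ times the smallest node efficiency. The supremum is over rules that keep the primary stable, in the sense that its time-averaged mean queue length is finite.

Put $k_0=\lfloor1/(bu)\rfloor$ and $k_1=\lceil1/(bu)\rceil$. The ALOHA and scheduled benchmarks are
$$\eta_A=\frac1{eb},\qquad \eta_S=\max_k\,ku(1-bu)^{k-1}=k_0u(1-bu)^{k_0-1}>\eta_A .$$
For $N\ge k_1$, the best common constant access probability gives $b^{-1}(1-1/N)^{N-1}$, which decreases to $\eta_A$. In an idle slot, given the past, the nodes transmit independently with probabilities at most $u$. The expected number of successes is multilinear in these probabilities, so it is largest at a vertex of $[0,u]^N$. Hence
$$\eta_A\le\eta_N\le\eta_S\qquad(N\ge k_1).\tag{1}$$

If $v=0$ or $a=\infty$, the secondary nodes cannot affect the queue, and we call the primary *undisturbed*. This is assumed in Sections III–V, where we take the queue to be stationary on $\mathbb Z$.

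## III. Idle Slots and Agreement

The set $X$ is a stationary renewal process of density $\pi_0=1-\lambda/\mu$. Let $K$ be the law of the distance between consecutive idle slots, and let $\bar K(n)=\sum_{j\ge n}K(j)$. Put
$$z=\Big(\sqrt{\lambda\mu}+\sqrt{(1-\lambda)(1-\mu)}\Big)^{-2}>1,\qquad m=1/P^*>1 .$$
The letters $c,C$ denote positive constants that depend only on $\lambda,\mu,b$ and on any subscripts. They may change from line to line.

*Lemma 1:*

(i) $K(n)\sim cn^{-3/2}z^{-n}$, and $\sum_nz^nK(n)=m$.

(ii) Delete each point of $X$ independently with probability $w<P^*$. The resulting gap law $K_w$ satisfies
$$K_w(n)\sim\frac{1-w}{(1-wm)^2}K(n),\qquad \sum_{j\ge1}z^j\bar K_w(j)=\frac{z(m-1)}{(z-1)(1-wm)} .$$

(iii) There are i.i.d. variables $L_t\in\{0,1,\dots\}$ such that, in law,
$$X=\mathbb Z\setminus\bigcup_t\,[t,t+L_t).\tag{2}$$
The probabilities $\rho_\ell=\Pr[L_t=\ell]$ are positive, and $\rho_\ell\sim c\ell^{-3/2}z^{-\ell}$.

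The next quantity measures how well two nodes can agree that a rare event has occurred.

*Definition 2:* Let $Y,Y'$ be the readings of two nodes. Let $\sigma(\alpha)$ be the supremum of $\mathbf E[f(Y)f(Y')]/\mathbf Ef(Y)$ over functions $f$ of finitely many readings with $0\le f\le1$ and $0<\mathbf Ef\le\alpha$. Put $\theta=\lim_{\alpha\downarrow0}\sigma(\alpha)$.

*Lemma 2:* $\displaystyle\limsup_{N\to\infty}\eta_N\le\eta_A+\frac{32\sqrt\theta}{b\pi_0}$.

For the opposite direction, choose for each $n$ a set of words of $n$ readings. A node has a *marker* at $t$ if its readings in slots $t-n+1,\dots,t$ form one of these words. Let $\alpha_n$ be the probability of a marker at a given slot.

*Lemma 3:* Suppose that $\alpha_n>0$ and $n^3\alpha_n\to0$. Suppose also that, with probability at least $\gamma-o(1)$, the last markers of two nodes before slot $0$ are at most $n^2$ slots apart. Then, for every $N\ge k_1$,
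$$\eta_N\ge\max\Big\{\eta_Ae^{\gamma/(2k_1)},\ \eta_S\big(1-2k_0(1-\gamma)\big)\Big\}.\tag{3}$$

To bound $\theta$, we degrade a better detector gradually. Let $u<1$. For $0<s\le\log(1/u)$, let $Y_s$ be the readings of the detector with parameters $u_s=e^{-s}$ and $v_s=e^{-s}v/u$. The last of these detectors is the actual one.

In the representation (2), let $H_i^M$ be the event that $i\in X$ and that $t+L_t=i$ for some $t\le i-M$. For a function $G$ of finitely many readings, put $\nabla_iG(y)=G(y\cup\{i\})-G(y\setminus\{i\})$ and
$$\mathcal E_s(G)=\mathbf E\sum_{i\in Y_s}\big(\nabla_iG(Y_s)\big)^2,\qquad \mathcal T_{s,M}(G)=\mathbf E\sum_{i\in Y_s}\mathbf 1_{H_i^M}\big(\nabla_iG(Y_s)\big)^2 .$$

*Lemma 4:* Let $\varepsilon$ be a positive continuous function on an interval $I\subset(0,\log(1/u))$. Suppose that for each $s\in I$ there is an $M$ such that $\mathcal T_{s,M}(G)\le\varepsilon(s)\mathcal E_s(G)$ for all $G$. Then
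$$\theta\le\exp\Big(-c\int_I\frac{ds}{\varepsilon(s)}\Big).$$

Lemma 1 is proved in Appendix A, Lemmas 2 and 3 in Appendix B, and Lemma 4 in Appendix C.

## IV. False Alarms Only

### A. Queued Primary

*Theorem 1:* Let $P_e=0$, and put $\Delta=(1-P_f/P^*)^+$. For every $N\ge k_1$, the bound (3) holds with
$$\gamma=\frac{\Delta^2}{2u^2-\Delta^2}.\tag{4}$$
Moreover,
$$\limsup_{N\to\infty}\eta_N\le\eta_A+C\Delta^{c}.\tag{5}$$
In particular, $\liminf_N\eta_N>\eta_A$ if $P_f<P^*$, and $\eta_N\to\eta_A$ if $P_f\ge P^*$.

*Proof:* **Lower bound.** If $\Delta=0$, use (1). Otherwise, let the marker be $n-1$ busy readings followed by an idle reading. Its probability is exponentially small in $n$.

Cut time after each slot that both nodes read as idle. Such slots are truly idle, so the resulting cycles are i.i.d. Each cycle consists of a geometric number of gaps of $X$, with mean $u^{-2}$. The probability that a cycle contains a gap of $X$ of length at least $n$ is therefore
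$$c_n\sim\bar K(n)/u^2 .$$
Such a cycle contains a marker of each node.

A cycle contains on average $1/u$ gaps of $Y$. By Wald's identity and Lemma 1(ii), the probability that it contains a marker of a given node is at most
$$a_n=\bar K_{P_f}(n)/u\sim\bar K(n)/\Delta^2 .$$
It thus contains a marker of at least one node with probability at most $2a_n-c_n$.

Cycle lengths have an exponential tail, so a cycle is longer than $n^2$ with probability $o(c_n)$. The unfinished cycle at slot $0$ contains a marker with probability $o(1)$. Consider the last completed cycle that contains any marker. With probability at least $(1-o(1))c_n/(2a_n-c_n)$, it contains markers of both nodes and has length at most $n^2$. This ratio tends to (4), and Lemma 3 applies.

**Upper bound.** The case $P_f=0$ follows from Lemma 2 and $\theta\le1$. Otherwise, fix $s>0$ with $w=1-e^{-s}<\min(P_f,P^*)$. Then $Y_s$ is a renewal process with gap law $K_w$, and the representation (2) regenerates at its points.

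Suppose that $i-n$ and $i$ are consecutive points of $Y_s$. For $H_i^M$ to occur, there must be an $\ell\in[M,n-1]$ such that $L_{i-\ell}=\ell$ and $Y_s$ has no point in $(i-n,i-\ell)$. Given a renewal at $i-n$, these two events are independent. Hence
$$\Pr[H_i^M\mid Y_s]\le\sum_{\ell=M}^{n-1}\frac{\rho_\ell\,\bar K_w(n-\ell)}{K_w(n)} .\tag{6}$$
The sum is empty unless $n>M$. By Lemma 1, the terms with $\ell\le n/2$ total at most $C_w\sum_{\ell\ge M}\ell^{-3/2}$. For $\ell>n/2$ we have $\rho_\ell\le CK(n)z^{n-\ell}$. When $M$ is large, those terms therefore total at most
$$C\frac{K(n)}{K_w(n)}\sum_{j\ge1}z^j\bar K_w(j)\le C\,\frac{1-wm}{1-w}.$$

Since $1-w>1-P^*$, Lemma 4 applies with $\varepsilon(s)=C(1-wm)$, where $C$ does not depend on $w$. As $ds\ge dw$,
$$\theta\le\exp\Big(-c\int_0^{\min(P_f,P^*)}\frac{dw}{1-wm}\Big)=\Delta^{c/m}.$$
Lemma 2 gives (5). ∎

The gain over ALOHA thus vanishes continuously at the threshold. At the other extreme, $\gamma\to1$ as $P_f\downarrow0$, and also as $\lambda\uparrow\mu$ for any fixed $P_f<1$. In both limits $\eta_S-\eta_N\to0$, uniformly in $N\ge k_1$.

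### B. Markov On/Off Primary

Primary activity is often modeled by a two-state chain. That model misses the effect.

*Proposition 1:* Replace the queue by an undisturbed two-state chain that leaves the idle state with probability $p>0$ and the busy state with probability $q>0$, where $p+q<1$. If $0\le v<u<1$, then $\eta_N\to\eta_A$.

*Proof:* Put $x=1-p-q$, and let $\pi_0=q/(p+q)$. Then $\Pr[n\in X\mid0\in X]=\pi_0+(1-\pi_0)x^n$. The construction in Appendix A gives (2) with $\rho_\ell\asymp x^\ell$, whereas $K(n)\asymp(1-q)^n$. The proofs of Lemmas 2 and 4 apply with $1/x$ in place of $z$.

Formula (6) with $w=0$ gives $\Pr[H_i^M\mid X]\le C(x/(1-q))^M$. Given $X$, the readings are independent of the $L_t$. Since $x<1-q$, we may take $\varepsilon$ arbitrarily small in Lemma 4. Hence $\theta=0$, and Lemma 2 and (1) finish the proof. ∎

## V. Both Errors with an Undisturbed Primary

Now let $a=\infty$ and $0<v<u<1$. Constants in this section may also depend on $u,v$.

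The likelihood ratio of an idle slot to a busy one is $W=u/v$ after an idle reading and $W=(1-u)/(1-v)$ after a busy reading. Let $W_1,W_2,\dots$ be these ratios during an endless busy period. They are i.i.d. with mean one. Define $Z_0(h)=1$ and
$$Z_n(h)=\sum_{k\ge1}\ \sum_{0=t_0<\dots<t_k=n}\ \prod_{i=1}^ke^h\,z^{t_i-t_{i-1}}K(t_i-t_{i-1})\,W_{t_i}.$$
Up to a shift of $h$, this is the partition function of the disordered pinning model with gap law $z^nK(n)/m\sim cn^{-3/2}$. We use two known facts.

1. The limit $\mathsf F(h)=\lim n^{-1}\log Z_n(h)$ exists almost surely, is nonnegative, and equals $\sup_nn^{-1}\mathbf E\log Z_n(h)$ [10, Ch. 4]. Its critical point is $h_c=\sup\{h:\mathsf F(h)=0\}$.
2. If $h<h_c$, then $\sum_nZ_n(h)<\infty$ almost surely [11, Theorem 2.1].

*Theorem 2:* Let $a=\infty$ and $0<v<u<1$. If $h_c>0$, then $\liminf_N\eta_N>\eta_A$. If $h_c<0$, then $\eta_N\to\eta_A$.

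*Proof:* **The case $h_c>0$.** Fix $h\in(0,h_c)$. A term of $Z_n(0)$ with $k$ steps has a step of some length $\ell\ge n/k$. For that step,
$$z^\ell K(\ell)\le C(k/n)^{3/2}\le C_hn^{-3/2}e^{h(k-1)} .$$
Remove this step and sum over the paths on its two sides. As the $W_t$ are bounded above and away from zero, we get $n^{3/2}Z_n(0)\le C_hSS'_n$. Here $S=\sum_{j\ge0}Z_j(h)$, and $S_n'$ is the same sum read backward from $n$, with $(W_t)$ extended to $\mathbb Z$. Both have the law of $S$. By the second fact, $n^{3/2}Z_n(0)$ is tight.

Let $\mathbf P_B$ be the law of $n$ readings of busy slots. Let $R$ be the density, relative to $\mathbf P_B$, of the stationary law of the readings in $[1,n]$. Then
$$R=\pi_0\sum_{j>n}\bar K(j)+\pi_0\sum_{k\ge1}\ \sum_{1\le t_1<\dots<t_k\le n}\bar K(t_1)\bar K(n+1-t_k)\prod_{i=2}^kK(t_i-t_{i-1})\prod_{i=1}^kW_{t_i}.$$
Since $\bar K\le CK$, we have $R\le Cz^{-n}Z_{n+1}(0)$. By tightness, there is a constant $A$ such that $\mathbf P_B[R\le AK(n+1)]\ge1/2$ for all $n$. Use the words with $R\le AK(n+1)$ as markers. Then $0<\alpha_n\le AK(n+1)$.

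Put $T=\lfloor\pi_0/(4AK(n+1))\rfloor$. For $-T\le t\le-1$, let $\mathcal A_t$ be the event that

- $t-n-1$ and $t$ are consecutive points of $X$,
- both nodes have a marker at $t-1$, and
- neither node has a marker in $[t+n,-1]$.

The third condition involves only readings after $t$. By renewal at $t$,
$$\Pr[\mathcal A_t]\ge\pi_0K(n+1)\cdot\tfrac14\cdot\big(1-2T\alpha_n/\pi_0\big)\ge\pi_0K(n+1)/8 .$$
The events $\mathcal A_t$ are disjoint, since the marker required by a later one violates the third condition of an earlier one. On each of them, the two last markers are at most $n$ slots apart. Lemma 3 applies with $\gamma=\pi_0^2/(32A)$.

**The case $h_c<0$.** Here $\mathsf F(0)>0$. By the first fact, $\mathsf F(0)$ is a supremum of continuous functions of $(u,v)$. It is therefore positive for the detectors $(u_s,v_s)$ on some interval $I$ of values of $s$. Fix $s\in I$ and use that detector. We show that $\mathcal T_{s,M}\le o(1)\mathcal E_s$ as $M\to\infty$, uniformly in $G$. Lemmas 4 and 2, with (1), then give the result.

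Let $J_i=[i-M,i-1]$. The event $H_i^M$ implies the event $E_i=\{i\in X,\ X\cap J_i=\emptyset\}$. Let $Z^{(i)}$ be $Z_M(0)$ computed from the readings in $J_i$, read backward.

Condition on all readings and on $X\setminus J_i$. Suppose that $i\in X$ and that the last idle slot before $J_i$ is $i-M-d$. The choice $X\cap J_i=\emptyset$ has posterior weight $K(d+M)$. The choices that contain $i-M$ have total weight $K(d)z^{-M}Z^{(i)}$. Since $K(d+M)\le Cz^{-M}K(d)$,
$$\Pr[E_i\mid Y_s]\le C/Z^{(i)} .$$
The terms of $\mathcal T_{s,M}$ with $Z^{(i)}\ge M$ thus contribute at most $(C/M)\mathcal E_s(G)$.

For the other terms, condition on a set $X$ for which $E_i$ holds, and on the readings outside $J_i$. The readings in $J_i$ are then i.i.d. readings of busy slots. Because $\mathsf F(0)>0$, the event $\mathcal B=\{Z^{(i)}<M\}$ has probability at most $\delta_M$, for some positive sequence $\delta_M\to0$.

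Write $\operatorname{Ent}(\phi)=\mathbf E\phi\log(\phi/\mathbf E\phi)$, and recall that $\mathbf E[\phi\psi]\le\operatorname{Ent}(\phi)+\mathbf E\phi\,\log\mathbf Ee^\psi$. Apply this with $\phi=(\nabla_iG)^2$ and $\psi=\mathbf 1_{\mathcal B}\log(1/\delta_M)$. The logarithmic Sobolev inequality for product measures, stated in Appendix C, then gives
$$\log(1/\delta_M)\,\mathbf E\big[\mathbf 1_{\mathcal B}(\nabla_iG)^2\big]\le C_s\sum_{j\in J_i}\mathbf E(\nabla_j\nabla_iG)^2+(\log2)\,\mathbf E(\nabla_iG)^2 .$$

Given $X$, the reading in slot $i$ takes each value with probability at least $\min(v_s,1-u_s)$, independently of the other readings. Hence $\mathbf E[(\nabla_j\nabla_iG)^2\mid X]\le C_s\mathbf E[(\nabla_jG)^2\mid X]$. For fixed $X$, the sets $J_i\cup\{i\}$ for which $E_i$ holds are disjoint. Summing over $i$ and averaging, the remaining terms contribute at most
$$\frac{C_s}{\log(1/\delta_M)}\sum_j\mathbf E(\nabla_jG)^2\le\frac{C_s}{v_s\log(1/\delta_M)}\,\mathcal E_s(G).$$
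This is $o(1)\mathcal E_s(G)$, as required. ∎

Both cases occur.

*Proposition 2:* Under the assumptions of Theorem 2:

(i) If $v\log\frac vu+(1-v)\log\frac{1-v}{1-u}<\log m$, then $\eta_N\to\eta_A$.

(ii) For fixed $\mu,u,v$ and all $\lambda$ sufficiently close to $\mu$, $\liminf_N\eta_N>\eta_A$.

*Proof:* (i) The hypothesis says that $m\exp(\mathbf E\log W)>1$. By Jensen's inequality, replacing each $W_t$ by $\exp(\mathbf E\log W)$ does not increase $\mathbf E\log Z_n(0)$. The resulting step weights have total mass greater than one, so the partition function grows exponentially. The same holds for slightly negative $h$. Hence $h_c<0$.

(ii) At $\lambda=\mu$ we have $z=1$, and the gap law $K^\circ$ is a probability law with $K^\circ(n)\sim cn^{-3/2}$. For such a law and nonconstant i.i.d. weights of mean one with bounded logarithm, the critical point $h_c^\circ$ is strictly positive. This is the marginal relevance of disorder, due to Giacomin, Lacoin and Toninelli; see [12, Theorem 2.2].

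Laplace's method applies to formula (7) of Appendix A uniformly for $\lambda$ near $\mu$. It gives $\sup_n|z^nK(n)/K^\circ(n)-1|\to0$ as $\lambda\uparrow\mu$. Therefore $h_c\to h_c^\circ>0$. ∎

## VI. Signaling Through the Primary Queue

If $v>0$ and $a<\infty$, an active node changes the primary's load, and the other nodes can detect the change. Call a node *active* when it uses access probability one. With $i$ active nodes and the others silent, the primary's service probability is $\mu_i=\mu(1-v/(1+a))^i$.

*Theorem 3:* Let $0<v<u\le1$, $a<\infty$ and $\lambda<\mu_{k_0}$. Then $\eta_N=\eta_S$ for every $N\ge k_0$.

*Proof:* The upper bound was shown in Section II. We construct rules that approach it.

**Detecting a beacon.** At a constant service probability $y$, the long-run fraction of idle readings is $d(y)=v+(u-v)(1-\lambda/y)^+$. Node 1 sends a *beacon* by using access probability $1/2$. If it is alone, the service probability is $\mu'=(\mu_0+\mu_1)/2>\lambda$. The level $d(\mu')$ differs from $v$ and from all of $d(\mu_0),\dots,d(\mu_N)$.

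A node *flags* a block of $B$ slots if its fraction of idle readings is closer to $d(\mu')$ than to any of these other levels. As $B\to\infty$, the law of large numbers for the reflected walk gives two facts.

(a) If a beacon of length $O(B)$ is sent alone and starts with queue length $o(B)$, each block inside it is flagged with probability $1-o(1)$.

(b) Suppose that two consecutive blocks contain no beacon and have a constant set of active nodes. They are both flagged with probability $o(1)$, uniformly in the initial queue length.

To see (b), let there be $i$ active nodes. If $\mu_i\le\lambda$, or if the queue does not empty in the first block, that block has level $v+o(1)$. Otherwise the second block starts with queue length $o(B)$ and has level $d(\mu_i)+o(1)$.

**The rules.** Put $g=(4N+7)B$ and fix a large integer $P$. A *timetable* consists of $N$ turns of length $Pg$, each preceded by a pause of length $g$. Node $j$ is active in turns $j,\dots,j+k_0-1$ modulo $N$.

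Node 1 repeats a frame of length $(N(P+1)+2)g$. At the start of each frame it begins its timetable and a beacon of length $(2N+5)B$. Every other node waits silently until it has flagged $2N+2$ consecutive blocks. It then runs its timetable once and returns to waiting.

**Synchronization.** Start from any state and consider a fixed number $F$ of frames. After the first $(2N+3)B$ slots, every start of a timetable by a waiting node rests on $2N+2$ fully observed blocks. During these blocks each other node changes its activity at most once. Some two consecutive blocks among them therefore have a constant active set.

By (b), with probability $1-o(1)$, the blocks behind every such start meet a beacon. The start then lags node 1 by at most $g$. On this event, once one frame length has elapsed, different turns never overlap, beacons are sent alone, and the service probability is at least $\mu_{k_0}>\lambda$.

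**Stability and throughput.** It follows that, over a large fixed number of frames, the queue has drift at most $-c'B$ whenever it exceeds $C'B$. Here $c',C'$ do not depend on $B$. Its increments over this period are $O(B)$. The quadratic drift criterion shows that the time-averaged mean queue length is $O(B)$, so the primary is stable.

Divide time into stretches of $F$ frames. On average, all but a fraction $O(1/A)$ of them start with queue length at most $AB$. In such a stretch, with probability $1-o(1)$, the queue drains within $O(A)$ frames and then stays $o(B)$. By (a), all nodes then run their timetables in each remaining frame.

In these frames, each turn has exactly its $k_0$ nodes active for at least $(P-1)g$ slots, of which a fraction $1-\lambda/\mu_{k_0}+o(1)$ are idle. Let $B$, $F$, $A$ and $P$ tend to infinity, in that order. The resulting lower bound on every node's efficiency tends to $k_0u(1-bu)^{k_0-1}/N$. ∎

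Take $a<\infty$ and $P_f\ge P^*$. By Theorems 1 and 3, the limiting efficiency is $\eta_A$ at $P_e=0$ and $\eta_S$ at every sufficiently small $P_e>0$. This benefit of misdetection differs from the one found in [1], since it counts no packet sent in a busy slot.

## VII. Numerical Results

We take $\mu=0.3$, $\beta=10$ and $P_f=0.2$, values that appear in [1], and set $P_e=0$. Then $\eta_A\approx0.405$ and $\eta_S=0.8$. The table evaluates Theorem 1. The bounds hold for every $N\ge2$ and place no limit on memory or delay.

| Primary load $\lambda/\mu$ | Threshold $P^*$ | $\gamma$ | Lower bound on $\eta_N$ |
|---|---|---|---|
| 0.1 | 0.781 | 0.761 | 0.489 |
| 0.5 | 0.893 | 0.888 | 0.620 |
| 0.9 | 0.979 | 0.979 | 0.765 |

For a Markov on/off primary with the same mean idle and busy periods, Proposition 1 gives the limit $0.405$ in every row.

## VIII. Conclusion and Future Work

Many unsynchronized secondary nodes can coordinate through their noisy observations of a primary queue. Without misdetections, they keep a gain over ALOHA as $N\to\infty$ exactly when $P_f<P^*$. With both errors and an undisturbed primary, the boundary is a pinning transition. With a primary that can be disturbed, they can approach the scheduled efficiency whenever the schedule keeps it stable.

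We have not determined the exact efficiency in the coordinated phases of Theorems 1 and 2, nor the behavior at $h_c=0$ in Theorem 2. The memory and delay needed for a given gain are also open.

## Appendix A: Proof of Lemma 1

Away from zero, the queue moves up with probability $\lambda(1-\mu)$ and down with probability $\mu(1-\lambda)$. Put $\kappa=2z\sqrt{\lambda\mu(1-\lambda)(1-\mu)}\in(0,\tfrac12]$. We have $K(1)=1-\lambda$. Diagonalizing the walk killed at zero gives, for $n\ge2$,
$$z^{n-2}K(n)=\lambda\mu(1-\lambda)\,\frac2\pi\int_0^\pi(1-\kappa+\kappa\cos\varphi)^{n-2}\sin^2\varphi\,d\varphi .\tag{7}$$
The first-step equation for the passage from $1$ to $0$ gives the generating function of $K$:
$$\Phi(y)=(1-\lambda)y+\frac{1-(1-\kappa)y/z-\sqrt{(1-y/z)\big(1-(1-2\kappa)y/z\big)}}{2(1-\mu)} .$$
Its only singularity in $|y|\le z$ is a square-root singularity at $z$, and $\Phi(z)=1/P^*$. Singularity analysis [14] gives (i).

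The generating function of $K_w$ is $\Phi_w=(1-w)\Phi/(1-w\Phi)$. If $wm<1$, the denominator has no zero in $|y|\le z$, which gives the asymptotic formula in (ii). The sum in (ii) equals $z(\Phi_w(z)-1)/(z-1)$.

For (iii), let $U(n)=\Pr[n\in X\mid0\in X]$. The transition operator of the queue is reversible, and it is positive semidefinite. Indeed, assign the holding probability $1-\lambda$ at zero to the edge $(0,1)$. At each positive state, assign the part $\lambda\mu$ of the holding probability to the lower edge and the part $(1-\lambda)(1-\mu)$ to the upper edge. Each edge then contributes a perfect square to the quadratic form.

Thus $U$ is the moment sequence of a measure on $[0,1]$, and its generating function $1/(1-\Phi)$ is analytic off $[1,\infty)$. As $\Phi>1$ on $(1,z]$, singularity analysis gives $U(n)-\pi_0\sim cn^{-3/2}z^{-n}$. The measure therefore charges both $1$ and $(0,1)$, so $U$ is strictly log-convex. We may define
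$$\Pr[L_t\le\ell]=U(\ell+1)/U(\ell),\qquad\ell\ge0 .$$
Taking differences gives $\rho_\ell>0$ and the stated asymptotic formula.

The set in (2) is stationary and regenerates at each of its points. Given that it contains $0$, it contains $n$ with probability $\prod_{\ell<n}\Pr[L_t\le\ell]=U(n)$. It therefore has the law of $X$. This is the classical random covering construction; compare [15]. ∎

## Appendix B: Proof of Lemmas 2 and 3

For transmission probabilities $p_1,\dots,p_N$, write $\Psi_j=p_j\prod_{i\ne j}(1-bp_i)$. All success probabilities below are divided by $P^{(0)}$.

*Proof of Lemma 2:* Suppose that every node has efficiency at least $r$, and let $\epsilon>0$. The automata have finitely many states, and the stationary queue length is tight. So there is a $T$ such that every node's mean idle-slot success rate over $T$ slots is at least $\pi_0r-\epsilon$, for every initial law with the stationary queue marginal.

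Start the automata at independent times, uniform on $\{-D,\dots,-1\}$. Shifting all these times by at most $T$ changes their joint law by at most $NT/D$ in total variation. For large $D$, each node therefore has an idle-slot success in slot $0$ with probability at least $\pi_0r-2\epsilon$.

Node $j$ transmits in slot $0$ with a probability $f_j$ that is a function of its readings in $[-D,0]$. Given $X$, the nodes act independently, with probabilities $p_j=\mathbf E[f_j(Y)\mid X]$. Thus
$$\mathbf E[\mathbf 1_{0\in X}\Psi_j]\ge\pi_0r-2\epsilon .\tag{8}$$

Put $R=4/b$ and $\Omega=\{0\in X,\ \sum_jp_j\le R\}$. The set $J=\{j:\mathbf E[\mathbf 1_\Omega p_j]\le R/\sqrt N\}$ has at least $N-\sqrt N$ elements. With $S=\sum_{j\in J}p_j$,
$$\sum_{j\in J}\Psi_j\le e^{-bS}\sum_{j\in J}p_je^{bp_j}\le\eta_A+2\sum_{j\in J}p_j^2 .$$
If $\sum_jp_j>R$, we have instead $\sum_j\Psi_j\le Re^{1-bR}<\eta_A$. It remains to bound $\sum_{j\in J}\mathbf E[\mathbf 1_\Omega p_j^2]$.

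Fix $\delta>0$, and let $\chi=\Pr[\Omega\mid Y\cap[-D,0]]$. Put $f_j'=f_j\mathbf 1_{\chi\ge\delta}$ and $p_j'=\mathbf E[f_j'\mid X]$. Then $\mathbf Ef'_j\le\mathbf E[\mathbf 1_\Omega p_j]/\delta$, so
$$\sum_{j\in J}\mathbf E(p_j')^2\le\sigma_NR/\delta,\qquad\text{where }\sigma_N=\sigma\big(R/(\delta\sqrt N)\big).$$
Also $p_j-p_j'\le\Pr[\chi<\delta\mid X]$, and $\Pr[\Omega,\chi<\delta]\le\delta$. Hence $\sum_j\mathbf E[\mathbf 1_\Omega(p_j-p_j')^2]\le R\delta$.

Summing (8) over $J$ and letting $\epsilon\to0$ gives
$$(N-\sqrt N)\,r\le\eta_A+\frac{4R}{\pi_0}\Big(\frac{\sigma_N}\delta+\delta\Big).$$
Let $N\to\infty$, and then take the infimum over $\delta$. ∎

*Proof of Lemma 3:* Fix $N$ and put $B=n^3$. If a node's last marker before slot $t$ was $A_t$ slots ago, its *phase* is $\lfloor(A_t+d)/B\rfloor$ modulo $N$. Averaging over $d\in\{0,\dots,B-1\}$ shows that, for some $d$, two nodes have equal phases with probability at least $\gamma-o(1)$. Fix that $d$.

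Node $j$ is *eligible* when its phase is in $\{j,\dots,j+k-1\}$ modulo $N$. It then uses access probability $q$, and otherwise it is silent. The parameters $k$ and $q$ are chosen below. This is a finite automaton. It forgets its initial state at its first fully observed marker, so we may compute in stationarity.

Let $\nu_t$ be the law of the phase in slot $t$ given $X$. It depends only on $X$ before $t$. In an idle slot, $p_j=qu\,\nu_t(\{j,\dots,j+k-1\})$. Unless a marker intervenes, the phase advances by one in $B$ slots. Since $B\alpha_n\to0$,
$$\mathbf E\big|\Psi_{j+1}(\nu_B)-\Psi_j(\nu_0)\big|\to0 .$$
By stationarity, the numbers $\mathbf E\Psi_j(\nu_0)$ are thus equal up to $o(1)$. Since $\Pr[B\in X\mid Q_0]\to\pi_0$ in $L^1$, we also get
$$\mathbf E[\mathbf 1_{B\in X}\Psi_{j+1}(\nu_B)]=\pi_0\mathbf E\Psi_j(\nu_0)+o(1).$$
Therefore $\eta_N\ge\mathbf E\sum_j\Psi_j(\nu_0)-o(1)$. Put $\Gamma=\sum_i\nu_0(i)^2$, so that $\mathbf E\Gamma\ge\gamma-o(1)$.

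First take $k=k_1$ and $q=1/(kbu)$. The numbers $y_j=bp_j$ satisfy $\sum_jy_j=1$ and $\sum_jy_j^2\ge\Gamma/k$. The weighted arithmetic–geometric mean inequality, together with $(1-y)\log(1-y)\ge-y+y^2/2$, gives
$$b\sum_j\Psi_j\ge\prod_i(1-y_i)^{1-y_i}\ge e^{-1+\Gamma/(2k)} .$$
Jensen's inequality gives the first bound in (3).

Next take $k=k_0$ and $q=1$. Given $X$, some phase $i$ has probability at least $\Gamma$. Compare the eligible set with $\{i-k+1,\dots,i\}$. The expected numbers of missing nodes and of extra nodes are each at most $k(1-\Gamma)$. When the two sets coincide, the expected number of successes is $\eta_S$. This gives the second bound. ∎

## Appendix C: Proof of Lemma 4

We first prove a super-Poincaré inequality, in the sense of [16], and then integrate it over $s$. We use the following logarithmic Sobolev inequality [17]. For a function $G$ of independent finite-valued variables,
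$$\operatorname{Ent}(G^2)\le C'\sum_i\mathbf E\operatorname{Var}_iG,$$
where $\operatorname{Var}_i$ is the variance over the $i$th variable and $C'$ depends only on the smallest positive atom of their laws.

**Step 1: Independent coordinates.** Fix $s\in I$. Let $\xi_t$ be independent and equal to $0,1,2$ with probabilities $1-u_s$, $u_s-v_s$, $v_s$. Put $t\in Y_s$ when $\xi_t+\mathbf 1_{t\in X}\ge2$. Then $G(Y_s)$ is a function of the independent variables $L_t,\xi_t$. The variance formula for one Bernoulli reading gives
$$\sum_t\mathbf E\operatorname{Var}_{\xi_t}G\le\mathcal E_s(G).\tag{9}$$

Let $D_tG$ be the change in $G$ when $L_t$ is increased by one. This operation can only delete $i=t+L_t$ from $Y_s$, and only if $i\in X$.

Several values of $t$ may give the same $i$. Condition on $i\in X$, on the smallest such value $\tau$, on all the $\xi_t$, and on $L_t$ for $t\notin(\tau,i]$. This determines $X$ and $Y_s$, since the remaining intervals lie inside $[\tau,i)$. The remaining $L_t$ are independent, each conditioned on $L_t\le i-t$. So the expected number of them with $t+L_t=i$ is at most $\sum_\ell\rho_\ell/\rho_0=1/\rho_0$. Hence, for every $M\ge0$,
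$$\sum_t\mathbf E\big[\mathbf 1_{L_t\ge M}(D_tG)^2\big]\le(1+1/\rho_0)\,\mathcal T_{s,M}(G).\tag{10}$$

By Lemma 1, $\rho_\ell\le Cz^{-(\ell-j)}\rho_j$ for $\ell\ge j$. Cauchy–Schwarz with weights $z^{(\ell-j)/2}$ gives, for any sequence $\phi$,
$$\sum_{\ell\ge M}\rho_\ell(\phi_\ell-\phi_M)^2\le C\sum_{j\ge M}\rho_j(\phi_{j+1}-\phi_j)^2 ,\tag{11}$$
with $C$ independent of $M$.

**Step 2: The inequality.** Let $G\ge0$, and take the $M$ supplied by the hypothesis. Let $\bar G$ be the conditional expectation of $G$ given all the $\xi_t$ and all the $\min(L_t,M)$. The conditional Efron–Stein inequality, with (11) and (10), gives
$$\mathbf EG^2-\mathbf E\bar G^2\le C\,\mathcal T_{s,M}(G)\le C\varepsilon(s)\mathcal E_s(G).$$

The function $\bar G$ depends on independent finite-valued variables. Its mean coordinate variances are at most those of $G$. By (9), and by (10) and (11) with $M=0$, these sum to at most $C\mathcal E_s(G)$. Jensen's inequality and the logarithmic Sobolev inequality give
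$$\mathbf E\bar G^2\,\log\frac{\mathbf E\bar G^2}{(\mathbf EG)^2}\le\operatorname{Ent}(\bar G^2)\le C_{s,M}\,\mathcal E_s(G).$$
For every $R>0$, it follows that $\mathbf E\bar G^2\le C_{s,M}\mathcal E_s(G)/R+e^R(\mathbf EG)^2$. Taking $R=C_{s,M}/\varepsilon(s)$, we obtain
$$\mathbf EG^2\le C\varepsilon(s)\,\mathcal E_s(G)+C'(s)\,(\mathbf EG)^2 .\tag{12}$$
Here $C$ does not depend on $s$, and $C'(s)$ does not depend on $G$.

**Step 3: Integration.** Let $f$ be as in Definition 2, with mean $\alpha$, depending on a finite window $\Lambda$. Put
$$g=\mathbf E[f(Y)\mid X],\qquad G_s=\mathbf E[g\mid Y_s\cap\Lambda],\qquad V(s)=\mathbf EG_s^2 .$$
Then $\mathbf E[f(Y)f(Y')]=\mathbf Eg^2\ge V(s)$ and $\mathbf EG_s=\alpha$.

Couple the sets $Y_s$ by deleting each point at rate one as $s$ increases. Then $G_s$ is a reverse martingale on a finite state space, so
$$V(s)-V(s+\delta)=\mathbf E(G_s-G_{s+\delta})^2=\delta\,\mathcal E_s(G_s)+o(\delta).$$
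Let $s_1=\log(1/u)$. By Cauchy–Schwarz, $\mathbf Eg^2=\mathbf E[fG_{s_1}]\le\sqrt{\alpha V(s_1)}$. Consequently,
$$\frac{\mathbf Eg^2}{\alpha}\le\frac{V(s_1)}{\mathbf Eg^2}\le\exp\Big(-\int_I\frac{\mathcal E_s(G_s)}{V(s)}\,ds\Big).\tag{13}$$

There is nothing to prove if $\theta=0$. Otherwise, choose functions $f$ with $\alpha\to0$ and $\mathbf Eg^2/\alpha\to\theta$. Then $V(s)\ge V(s_1)\ge(\theta^2-o(1))\alpha$, so $\alpha^2/V(s)\to0$. For each $s\in I$, (12) now gives
$$\liminf\frac{\mathcal E_s(G_s)}{V(s)}\ge\frac1{C\varepsilon(s)} .$$
Fatou's lemma in (13) completes the proof. ∎
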